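\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{sp}

\title{Sharp Bounds on the Shifting Factor\\ in Model-based Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator shifting rescales the value function of an estimated Markov model in order to lower
its mean square error. Tang, Ying and Zhu bounded a second-order approximation of the optimal
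factor when the number $n$ of samples per state is large enough. We bound the optimal factor
itself. In the residual norm with discount $\g$, it lies within $\g^2/(16n(1-\g))$ of the
interval $[0,1]$, for every $n\ge1$, every number $N$ of states, and all dynamics and rewards.
The constant $16$ is best possible. We also find the exact extreme values of the second-order
factor, show that the sample size which guarantees a positive factor has order
$\g^2\sqrt N/(1-\g)$, and give bounds for general quadratic norms.
\end{abstract}

\section{Introduction}

Policy evaluation is a basic step in reinforcement learning (RL). A fixed policy turns a
discounted Markov decision process into a Markov chain on $N$ states, with transition matrix
$P$, expected reward $b\in\R^N$ and discount $\g\in(0,1)$. Its value function $v$ solves the
Bellman equation. A model-based method solves the same equation with sample averages
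$\hat P,\hat b$ in place of $P,b$:
\[
 (I-\g P)v=b,\qquad (I-\g\hat P)\hat v=\hat b .
\]
Inversion is nonlinear, so $\hat v$ has a bias as well as a variance.

Operator shifting, due to Etter and Ying \cite{EY20,EY21}, responds by replacing $\hat v$ with
$\eps\hat v$. Tang, Ying and Zhu \cite{TYZ} developed the method for policy evaluation with $n$
sampled transitions per state. They approximate the optimal factor $\eps^*$ by a second-order
formula $\eps^\circ$. To state their main theorem, put
\begin{equation}\label{eq:delta}
 p_M=\max_{i,j}P_{ij},\quad b_M=\max_i|b_i|,\quad s=\frac{\sqrt N\,b_M}{\|b\|_2},\quad
 \delta=\frac{\g^2p_M}{n}\Big(1+\frac{\g s}{1-\g}\Big)^2 .
\end{equation}
The theorem \cite[Section 2.3]{TYZ} says that, in the residual norm,
\begin{equation}\label{eq:old}
 \delta\le\g^2/2\quad\Longrightarrow\quad 0<\eps^\circ\le1+\delta .
\end{equation}
Since $s$ can equal $\sqrt N$, the hypothesis can require $n$ of order $N/(1-\g)^2$. Moreover,
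\eqref{eq:old} is linked to $\eps^*$ only through the estimate $\eps^*-\eps^\circ=O(n^{-3/2})$,
whose constant depends on the model. This paper shows that both factors are controlled by the
single number
\begin{equation}\label{eq:kappa}
 \kappa=\frac{\g^2}{4n(1-\g)} .
\end{equation}

\paragraph{Contributions.}
The first three items concern the residual norm.
\begin{itemize}
\item We prove that $|2\eps^*-1|\le\sqrt{1+\kappa}$ with no condition on $n$, $N$, $P$ or
$b\ne0$. The bound is optimal for $n=1$, and asymptotically optimal as $\kappa\to0$ and as
$\kappa\to\infty$. For no $n$ and $\g$ can $\kappa$ be replaced by a number below $\kappa/2$.
\item We prove that the supremum and infimum of $\eps^\circ$ over all models are exactly
$\frac12(1\pm(1-\kappa)^{-1/2})$ if $\kappa<1$, and are infinite otherwise. We modify the
formula so that it is bounded for all $n$.
\item We prove that both factors are positive if $\kappa(2+\sqrt{N/2})<1$. This lowers the
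worst-case sample size from order $N/(1-\g)^2$ to order $\sqrt N/(1-\g)$. The new order is
optimal, and the $1$ on the right cannot be increased.
\item For an arbitrary quadratic norm we prove $|2\eps^*-1|\le(1+\kappa)^{N/2}$. For
$\g>1/2$, exponential growth in $N$ does occur, and there is no bound independent of $N$ even
in the $l_2$ norm.
\end{itemize}

\paragraph{Related work.}
To our knowledge, \eqref{eq:old} is the best earlier bound in this setting. For general
nonsymmetric systems, Etter and Ying \cite{EY21} prove $\eps^*\le1$ in the residual norm when
the right-hand side is isotropic and the noise is symmetric in law. Neither condition is
assumed here. Second-order formulas for the bias and variance of $\hat v$ go back to Mannor
et al.\ \cite{MSST}.

Our proofs combine several known ideas. Leaving out the samples of one state is the decoupling
device behind the high-probability error bounds in \cite{AKY,PW,ZC}. We use it to write each
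Bellman residual exactly as the error of a ratio estimator, and then apply the covariance
argument of Hartley and Ross \cite{HR}. The ratio has the form of a self-normalized importance
sampler, for which general $O(1/n)$ bias bounds appear in \cite{APSS}. For general norms we use
the identity behind determinantal averaging \cite{DM}. Our examples are built from states with
a self-loop, as are the lower bounds in \cite{AMK}. All the facts we need about these tools are
proved below.

\paragraph{Contents.}
Section \ref{sec:main} states the bounds and their optimality. Section \ref{sec:alg} gives the
modified formula and evaluates the bounds numerically. The proofs are in Section
\ref{sec:proofs}, apart from one moment calculation in the appendix.

\section{Bounds for the Shifting Factor}\label{sec:main}

\subsection{Problem setup.}
Write $A=I-\g P$, $\hat A=I-\g\hat P$, $R=A^{-1}$ and $\hat R=\hat A^{-1}$. The rows of $P$ and
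$\hat P$ are $p_i^\top$ and $\hat p_i^\top$. We suppose $b\neq0$ and use the sampling model of
\cite{TYZ}.
\begin{itemize}
\item[] \textbf{Assumption 1.} Each $\hat p_i$ is the empirical distribution of $n$ independent
draws from $p_i$. Each $\hat b_i$ has mean $b_i$ and variance $\sigma_i^2<\infty$. All the
$\hat p_i$ and $\hat b_i$ are mutually independent.
\end{itemize}
For a symmetric positive definite matrix $M$, the \emph{optimal shifting factor} $\eps^*$
minimizes
\[
 \mathrm{MSE}(\eps)=\E\big[(\eps\hat v-v)^\top A^\top MA(\eps\hat v-v)\big].
\]
The residual norm is $M=I$, and the $l_2$ norm is $M=R^\top R$. We take $M=I$ except in Theorem
\ref{thm:general}. Define the residual, its mean, and a rational function by
\[
 \xi=A\hat v-b,\qquad \mu=\E\xi,\qquad \Phi(y,z)=\frac{1+y}{1+2y+z}.
\]
Minimizing the quadratic gives
\begin{equation}\label{eq:exact}
 \eps^*=\Phi\Big(\frac{b^\top M\mu}{b^\top Mb},\ \frac{\E[\xi^\top M\xi]}{b^\top Mb}\Big).
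\end{equation}

\subsection{The second-order factor.}
For a probability vector $p$ and $x,x'\in\R^N$, let $\Cov_p(x,x')$ be the covariance of $x_J$
and $x'_J$ when $J\sim p$, and let $\Var_p(x)=\Cov_p(x,x)$. Put
\begin{equation}\label{eq:parts}
\begin{gathered}
 \mu_i^\circ=\frac{\g^2}{n}\Cov_{p_i}(Re_i,v),\qquad
 g_i=\frac{\g^2}{n}\Var_{p_i}(v),\qquad
 \kappa_i^\circ=\frac{\g^2}{n}\Var_{p_i}(Re_i),\\
 g=\sum_ig_i,\qquad
 t=\sum_k\sigma_k^2\Big(1+2\kappa_k^\circ+\frac{\g^2}{n}\sum_i\Var_{p_i}(Re_k)\Big)\ge0 .
\end{gathered}
\end{equation}
The second-order factor of \cite[Section 2.2]{TYZ} is
\begin{equation}\label{eq:second}
 \eps^\circ=\frac{\|b\|_2^2+b^\top\mu^\circ}{\|b\|_2^2+2b^\top\mu^\circ+g+t}.
\end{equation}
Indeed, the matrices $G,H$ of that paper satisfy $b^\top Gb=g$, $b^\top Hb=2b^\top\mu^\circ$ and
$\operatorname{tr}(\operatorname{cov}[\hat b](I+G+H))=t$.

\subsection{Lower and upper bounds for $\eps^*$ and $\eps^\circ$.}
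To keep the benefit of small transition probabilities that \eqref{eq:old} has, we state the
main theorem with
\[
 \bar\kappa=\min\Big\{\kappa,\ \ \delta,\ \
 \frac{\g^2p_M}{n}\Big(1+\frac{\g s^2}{1-\g}\Big)\Big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumption 1 hold.
\begin{itemize}
\item[(a)] For every $n\ge1$, one has $|2\eps^*-1|\le\sqrt{1+\bar\kappa}$. In particular,
\[
 -\frac{\g^2}{16n(1-\g)}\le\eps^*\le1+\frac{\g^2}{16n(1-\g)} .
\]
\item[(b)] If $\bar\kappa<1$, the denominator in \eqref{eq:second} is positive and
$|2\eps^\circ-1|\le(1-\bar\kappa)^{-1/2}$.
\end{itemize}
\end{theorem}

In the next theorem $n$ and $\g$ are fixed, and extrema are taken over all $N$, $P$ and $b$.
Noise-free rewards suffice.

\begin{theorem}\label{thm:sharp}
The bounds of Theorem \ref{thm:main} are sharp in the following sense.
\begin{itemize}
\item[(a)] There is $\kappa_*=\kappa_*(n,\g)\in[\kappa/2,\kappa]$ such that
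\[
 \sup\eps^*\ge\tfrac12\big(1+\sqrt{1+\kappa_*}\big),\qquad
 \inf\eps^*\le\tfrac12\big(1-\sqrt{1+\kappa_*}\big).
\]
One has $\kappa_*=\kappa$ if $n=1$. Also $\kappa_*/\kappa\to1$ as $\kappa\to0$ and as
$\kappa\to\infty$, uniformly in $n$ and $\g$.
\item[(b)] If $\kappa<1$, then $\sup\eps^\circ$ and $\inf\eps^\circ$ equal
$\frac12(1\pm(1-\kappa)^{-1/2})$. If $\kappa\ge1$, they equal $\pm\infty$.
\end{itemize}
\end{theorem}

Thus $\sup\eps^*-1\sim\g^2/(16n(1-\g))$ as $n\to\infty$, for every $\g$. Although $\eps^*$ can
leave $[0,1]$, it does so only if the relative error of $\hat v$ is very small or very large.
This is consistent with the experiments in \cite{TYZ}, where the computed factor was nearly
always in $(0,1)$.

\begin{corollary}\label{cor:gain}
Let $\rho=\mathrm{MSE}(1)/\|b\|_2^2$ and $\lambda=\bar\kappa/(1+\bar\kappa)$. If
$\rho<1/\lambda$, then $\eps^*>0$. If $\rho>\lambda$, then $\eps^*<1$ and
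\[
 \frac{\mathrm{MSE}(1)-\mathrm{MSE}(\eps^*)}{\mathrm{MSE}(1)}\ge
 \frac{(\sqrt\rho-\sqrt\lambda)^2}{1+(\sqrt\rho-\sqrt\lambda)^2}.
\]
\end{corollary}

\subsection{The threshold for positivity.}
Let $\spn(b)=\max_ib_i-\min_ib_i$.

\begin{theorem}\label{thm:pos}
Let Assumption 1 hold.
\begin{itemize}
\item[(a)] If $\kappa\big(1+\|b\|_1\spn(b)/\|b\|_2^2\big)<1$, then $\eps^*>0$ and
$\eps^\circ>0$. This condition holds for all $b$ when $\kappa(2+\sqrt{N/2})<1$.
\item[(b)] If $n>2\g^2p_Ms^2/(1-\g)^2$, then $\eps^*>0$.
\item[(c)] If $\kappa(\sqrt{N-1}-3)\ge2$, some model with $N$ states has $\eps^*<0$. If in
addition $\kappa<1$, some model with $N$ states has $\eps^\circ<0$.
\item[(d)] For each $C>1$ there are $\g,n,N,P,b$ with $\kappa(2+\sqrt{N/2})<C$ and $\eps^*<0$.
\end{itemize}
\end{theorem}

The hypothesis of \eqref{eq:old} implies the condition in (b). Under that hypothesis,
Theorems \ref{thm:main} and \ref{thm:pos} therefore give
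\[
 0<\eps^*\le1+\delta/4,\qquad \eps^\circ\le1+(\sqrt2-1)\,\delta,
\]
where the last bound uses the convexity of $(1-x)^{-1/2}$ on $[0,\frac12]$. So the upper bound
in \eqref{eq:old} is improved on every model to which it applies. Part (c) shows that
positivity, unlike the upper bound, needs a hypothesis.

\subsection{General norms.}

\begin{theorem}\label{thm:general}
Let Assumption 1 hold.
\begin{itemize}
\item[(a)] For every positive definite $M$ and every $n\ge1$, one has
$|2\eps^*-1|\le(1+\kappa)^{N/2}$.
\item[(b)] Let $\g>1/2$. There is $\theta=\theta(n,\g)\in(0,1)$ such that, for each $N\ge2$ and
each sign,
\[
 \sup_{P,b,M}\pm(2\eps^*-1)\ge(1-\theta)^{-(N-1)/2}.
\]
Moreover, $\theta/\kappa\to(2\g-1)/\g^2$ as $n\to\infty$.
\item[(c)] Fix $\g>1/2$ and $n\geq1$. In the $l_2$ norm, $\eps^*$ is unbounded above and below
as $N,P,b$ vary.
\end{itemize}
\end{theorem}

The limit $(2\g-1)/\g^2$ tends to $1$ as $\g\to1$. In that regime the exponential rates in (a)
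and (b) agree.

\section{Practical algorithm}\label{sec:alg}

\subsection{Algorithm.}
The formula for $\eps^\circ$ can blow up because its denominator omits the squared bias.
Restoring that term gives
\begin{equation}\label{eq:safe}
 \eps^\dagger=\frac{b^\top(b+\mu^\circ)}{\|b+\mu^\circ\|_2^2+g+t}.
\end{equation}

\begin{proposition}\label{prop:safe}
For all $P$, $b\ne0$, $\sigma_k^2\ge0$ and $n\ge1$, the denominator in \eqref{eq:safe} is
positive and $|2\eps^\dagger-1|\le\sqrt{1+\bar\kappa}$. For fixed $P,b,\g$, one has
$\eps^\dagger-\eps^\circ=O(n^{-2})$.
\end{proposition}

Following the plug-in approach of \cite{TYZ}, one can proceed as follows when $\hat b\ne0$.
\begin{enumerate}
\item Compute $\hat R$ and $\hat v=\hat R\hat b$.
\item Evaluate \eqref{eq:parts} and \eqref{eq:safe} at $\hat P$, $\hat b$ and nonnegative
estimates of the $\sigma_k^2$. Call the result $\tilde\eps$.
\item Return $\tilde\eps\,\hat v$.
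\end{enumerate}
The cost is $O(N^3)$. By Proposition \ref{prop:safe}, $|2\tilde\eps-1|\le\sqrt{1+\kappa}$ for
every realization of the data. This is a stability guarantee. We do not claim that the random
factor $\tilde\eps$ lowers the mean square error on every model.

\subsection{Numerical examples.}
Take $\g=0.9$, the value used in \cite{TYZ}, so that $\kappa=2.025/n$. The table evaluates our
upper bounds, rounded up. Each entry holds for all $N$, $P$ and $b$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$n$ & 1 & 2 & 4 & 8 & 32\\
\midrule
bound on $\eps^*$ and $\eps^\dagger$ & 1.370 & 1.210 & 1.114 & 1.060 & 1.016\\
$\sup\eps^\circ$ & $\infty$ & $\infty$ & 1.212 & 1.079 & 1.017\\
\bottomrule
\end{tabular}
\end{center}
For $N=64$, the hypothesis of \eqref{eq:old} covers all models only when $n\ge10658$, while
Theorem \ref{thm:pos}(a) covers them when $n\ge16$. In the other direction, Theorem
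\ref{thm:pos}(c) gives a model with $n=8$, $N=120$ and $\eps^*<0$.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary lemmas.}
The plan is to isolate the effect of one row on the value function, to deduce that the bias of
$\xi_i$ is small compared with its standard deviation, and to turn this into a bound on $\Phi$.

Let $Q$ be a stochastic matrix with rows $q_j^\top$, let $c\in\R^N$, and fix a state $i$. Run
the chain $(s_k)$ with transition matrix $Q$, and let $T=\min\{k\ge0:s_k=i\}$, with
$\g^\infty=0$. The \emph{first-passage vectors} of $(Q,c)$ at $i$ are
\[
 f_j=\E[\g^T\mid s_0=j]\in[0,1],\qquad
 u_j=\E\Big[\sum_{k<T}\g^kc_{s_k}\Bigm| s_0=j\Big].
\]
They depend on neither $q_i$ nor $c_i$.

\begin{lemma}\label{lem:row}
Let $B=I-\g Q$, $x=B^{-1}c$ and $D=1-\g q_i^\top f$. Let $B_{-i}$ be $B$ without row and column
$i$. Then
\[
 x=u+x_if,\qquad Dx_i=c_i+\g q_i^\top u,\qquad B^{-1}e_i=f/D,\qquad \det B=D\det B_{-i}.
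\]
\end{lemma}
\begin{proof}
The first identity is the strong Markov property at $T$. Substituting it in
$x_i=c_i+\g q_i^\top x$ gives the second. For $c=e_i$ one has $u=0$, which gives the third. The
fourth follows from $(B^{-1})_{ii}=1/D$ and Cramer's rule.
\end{proof}

The first bound in the next lemma is a form of the Kantorovich inequality.

\begin{lemma}\label{lem:var}
Let $p$ be a probability vector, $f\in[0,1]^N$ and $D=1-\g p^\top f$. Then
\[
 \frac{\g^2\Var_p(f)}{nD^2}\le\kappa,\qquad
 \frac{\Var_p(f)}{D^2}\le\sum_jp_j\Big(\frac{f_j}{D}\Big)^k\quad(k=1,2).
\]
\end{lemma}
\begin{proof}
Put $a=p^\top f$. Then $\Var_p(f)\le a(1-a)$ and $D=(1-a)+(1-\g)a$. Hence
$D^2\ge4(1-\g)a(1-a)$, which gives the first bound. The case $k=1$ follows from $1-a\le D$. The
case $k=2$ bounds a variance by a second moment.
\end{proof}

We use the following notation for a fixed state $i$. Let $f,u$ be the first-passage vectors of
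$(\hat P,\hat b)$ at $i$. Let $\E_i$ and $\Cov_i$ be conditional on the data at all states
other than $i$; these data determine $f$ and $u$. Put
\[
 D=1-\g p_i^\top f,\qquad \hat D=1-\g\hat p_i^\top f,\qquad W_i=\hat D/D,\qquad
 \kappa_i=\Var W_i .
\]

\begin{lemma}\label{lem:key}
One has $\E_iW_i=1$ and $\E_i[W_i\xi_i]=0$. Moreover,
\begin{gather}
 \mu_i^2\le\kappa_i\Var\xi_i,\qquad (\mu_i^\circ)^2\le\kappa_i^\circ g_i,\label{eq:HR}\\
 \sum_i\kappa_ib_i^2\le\bar\kappa\|b\|_2^2,\qquad
 \sum_i\kappa_i^\circ b_i^2\le\bar\kappa\|b\|_2^2.\label{eq:avg}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:row},
\begin{equation}\label{eq:xi}
 \xi_i=\hat v_i-\g p_i^\top\hat v-b_i=D\hat v_i-(b_i+\g p_i^\top u),\qquad
 \hat D\hat v_i=\hat b_i+\g\hat p_i^\top u .
\end{equation}
Therefore
\[
 W_i\xi_i=(\hat b_i+\g\hat p_i^\top u)-W_i\,(b_i+\g p_i^\top u).
\]
Since $\E_i\hat p_i=p_i$ and $\E_i\hat b_i=b_i$, we get $\E_iW_i=1$ and $\E_i[W_i\xi_i]=0$. It
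follows that $\mu_i=-\Cov(W_i,\xi_i)$. Both parts of \eqref{eq:HR} are now the Cauchy--Schwarz
inequality.

Because $\E_iW_i=1$, one has $\kappa_i=\E[\g^2\Var_{p_i}(f)/(nD^2)]$. Lemma \ref{lem:var} gives
$\kappa_i\le\kappa$. Next, $\hat R_{ji}=f_j/\hat D$, so Jensen's inequality gives
$(f_j/D)^k\le\E_i(\hat R_{ji})^k$. By Lemma \ref{lem:var} again,
\begin{equation}\label{eq:kk}
 \sum_i\kappa_ib_i^2\le\frac{\g^2p_M}{n}\,\E\sum_{i,j}(\hat R_{ji})^kb_i^2\qquad(k=1,2).
\end{equation}
For a vector $x\ge0$, the series $\hat R=\sum_{l\ge0}\g^l\hat P^l$ shows that
$0\le\hat Rx\le x+\frac{\g}{1-\g}\|x\|_\infty\one$. Taking $x_i=b_i^2$, and then $x_i=|b_i|$,
gives
\[
 \sum_{i,j}\hat R_{ji}b_i^2\le\Big(1+\frac{\g s^2}{1-\g}\Big)\|b\|_2^2,\qquad
 \sum_{i,j}(\hat R_{ji})^2b_i^2\le\big\|\hat R|b|\big\|_2^2
 \le\Big(1+\frac{\g s}{1-\g}\Big)^2\|b\|_2^2 .
\]
This proves the first part of \eqref{eq:avg}. For the second, take $f$ to be the first-passage
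vector of $P$. Then $Re_i=f/D$, so Lemma \ref{lem:var} gives $\kappa_i^\circ\le\kappa$, and it
gives \eqref{eq:kk} with $\kappa_i^\circ,R$ in place of $\kappa_i,\hat R$. The remaining steps
are the same.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $z\ge0$ and $\lambda\ge0$.
\begin{itemize}
\item[(a)] If $y^2\le\lambda z$ and $\lambda<1$, then $1+2y+z>0$ and
$|2\Phi(y,z)-1|\le(1-\lambda)^{-1/2}$.
\item[(b)] Suppose $y^2=\lambda z>0$. The function $a\mapsto2\Phi(ay,a^2z)-1$ takes both values
$\pm(1-\lambda)^{-1/2}$ if $\lambda<1$. It is unbounded above and below if $\lambda\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $2\Phi-1=(1-z)/(1+2y+z)$. In (a), $1+2y+z\ge1+z-2\sqrt{\lambda z}>0$. Since
$(1-z)^2+4z=(1+z)^2$, Cauchy--Schwarz gives
$\sqrt{1-\lambda}\,|1-z|+2\sqrt{\lambda z}\le1+z$, and the bound follows.

In (b), substitute $x=-ay/\sqrt\lambda$. The function becomes
$(1-x^2)/(1-2\sqrt\lambda\,x+x^2)$. With $x=\tan(\phi/2)$ this is
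$\cos\phi/(1-\sqrt\lambda\sin\phi)$. If $\lambda<1$, take $\sin\phi=\sqrt\lambda$ and
$\cos\phi=\pm\sqrt{1-\lambda}$. If $\lambda\ge1$, the rational function of $x$ has a simple real
pole.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, Corollary \ref{cor:gain} and Proposition
\ref{prop:safe}.}
Rescale the rewards so that $\|b\|_2=1$, and let $\lambda=\bar\kappa/(1+\bar\kappa)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $y=b^\top\mu$ and $z=\E\|\xi\|_2^2$, so that $\eps^*=\Phi(y,z)$. By \eqref{eq:HR},
$\mu_i^2\le\frac{\kappa_i}{1+\kappa_i}\E\xi_i^2$. The function $x/(1+x)$ is increasing and
concave, so Cauchy--Schwarz and \eqref{eq:avg} give
\begin{equation}\label{eq:yz}
 y^2\le z\sum_ib_i^2\frac{\kappa_i}{1+\kappa_i}\le\lambda z .
\end{equation}
Part (a) follows from Lemma \ref{lem:scalar}(a), since $(1-\lambda)^{-1}=1+\bar\kappa$ and
$\sqrt{1+\bar\kappa}\le1+\kappa/2$.

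Similarly, $\eps^\circ=\Phi(b^\top\mu^\circ,g+t)$ and
$(b^\top\mu^\circ)^2\le g\sum_i\kappa_i^\circ b_i^2\le\bar\kappa(g+t)$. Lemma
\ref{lem:scalar}(a) gives part (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
Here $z=\rho$. If $\rho<1/\lambda$, then $|y|<1$ by \eqref{eq:yz}, so $\eps^*>0$. Now let
$\rho>\lambda$ and $\Delta=1+2y+z$. By \eqref{eq:yz},
$d:=(y+z)/\sqrt z\ge\sqrt\rho-\sqrt\lambda>0$. Hence $1-\eps^*=(y+z)/\Delta>0$. The relative
reduction is
\[
 \frac{\Delta(1-\eps^*)^2}{z}=\frac{(y+z)^2}{(y+z)^2+z-y^2}\ge\frac{d^2}{1+d^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:safe}]
One has $\eps^\dagger=\Phi(y,z)$ with $y=b^\top\mu^\circ$ and $z=\|\mu^\circ\|_2^2+g+t$. By
\eqref{eq:HR},
$(\mu_i^\circ)^2\le\frac{\kappa_i^\circ}{1+\kappa_i^\circ}\big((\mu_i^\circ)^2+g_i\big)$. So
$y^2\le\lambda z$ as in \eqref{eq:yz}, and Lemma \ref{lem:scalar}(a) applies. The numerators of
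\eqref{eq:second} and \eqref{eq:safe} are equal. Their denominators are at least $1-O(1/n)$ and
differ by $\|\mu^\circ\|_2^2=O(n^{-2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}.}\label{sec:star}
Consider a \emph{star} with an absorbing state $0$ and leaves $1,\dots,m$. Each leaf moves to
$0$ with probability $q=(1-\g)/(2-\g)$ and otherwise stays where it is. The rewards are
noise-free, equal to $1$ at the leaves and to $1-a$ at state $0$. Put
\[
 D=1-\g+\g q=\frac{2(1-\g)}{2-\g},\qquad W=\frac{1-\g+\g\hat q}{D},\qquad
 n\hat q\sim\mathrm{Bin}(n,q).
\]
Then $\E W=1$ and $\Var W=\g^2q(1-q)/(nD^2)=\kappa$. Define
\[
 \beta=\E[1/W]-1,\qquad \nu=\Var(1/W)>0,\qquad \kappa_*=\beta^2/\nu .
\]
The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:moments}
One has $\beta\ge\kappa/(1+\kappa)$ and
\[
 \max\Big\{\frac12,\ \frac{\kappa^2}{(1+\kappa)^2},\
 \frac1{(1+\kappa)^2(1+20\kappa+32\kappa^2)}\Big\}\le\frac{\kappa_*}{\kappa}\le1 .
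\]
If $n=1$, then $\kappa_*=\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
At state $0$ one has $\hat v_0=v_0$ and $\xi_0=\mu_0^\circ=g_0=0$. At a leaf $i$ with empirical
exit frequency $\hat q$, the Bellman equations give $v_i-v_0=a/D$ and
$\hat v_i-v_0=a/(DW)$. Also $R_{ii}=1/D$ and $R_{0i}=0$. Hence
\begin{equation}\label{eq:star}
 \xi_i=a(1/W-1),\qquad \mu_i=a\beta,\qquad \mu_i^\circ=a\kappa,\qquad g_i=a^2\kappa .
\end{equation}
Fix $a$ and let $m\to\infty$. Since $\|b\|_2^2/m\to1$,
\[
 \eps^*\to\Phi\big(a\beta,a^2(\beta^2+\nu)\big),\qquad \eps^\circ\to\Phi(a\kappa,a^2\kappa),
\]
provided that the limiting denominator is nonzero. Apply Lemma \ref{lem:scalar}(b). In the
first limit $\lambda=\beta^2/(\beta^2+\nu)$, so $(1-\lambda)^{-1}=1+\kappa_*$. With Lemma
\ref{lem:moments}, this proves (a). In the second limit $\lambda=\kappa$. With Theorem
\ref{thm:main}(b), this proves (b).
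\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}.}
The sign of $\eps^*$ is that of $\|b\|_2^2+b^\top\mu$. We first bound $\mu$ in terms of the
rewards alone.

\begin{lemma}\label{lem:bias}
For every state $i$,
\begin{gather}
 |\mu_i|\le\frac{\kappa}{1-\kappa}\spn(b)\quad\text{if }\kappa<1,\label{eq:b1}\\
 |\mu_i|\le4\kappa\,p_M\spn(b)\,\E\sum_j\hat R_{ji},\label{eq:b2}\\
 |\mu_i^\circ|\le\kappa\spn(b).\label{eq:b3}
\end{gather}
\end{lemma}
\begin{proof}
By independence, $\mu=\E[A\hat R]b-b$, so we may take $\hat b=b$. Adding a constant to $b$ adds
the same constant to $v$ and $\hat v$, and leaves $\mu$ and $\mu^\circ$ unchanged. So we may
also take $b_i=0$.

Put $d_j=1-\g f_j\in[1-\g,1]$ and $r_j=\g u_j/d_j$. By its definition, $u_j$ lies in
$\frac{1-f_j}{1-\g}[\min b,\max b]$. This interval contains $0$, and $1-f_j\le d_j$. Hence all
$r_j$ lie in one interval $\mathcal I$ of length $\ell=\g\spn(b)/(1-\g)$. Note that
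$\g\ell/(4n)=\kappa\spn(b)$. Let $J_1,\dots,J_n$ be the sampled successors of $i$, and let
$S=\sum_kd_{J_k}=n\hat D$. By \eqref{eq:xi},
\[
 \hat v_i=\frac1S\sum_kd_{J_k}r_{J_k},\qquad \xi_i=D(\hat v_i-\bar r),\qquad
 \bar r=\frac1D\sum_jP_{ij}d_jr_j .
\]

\emph{Proof of \eqref{eq:b1}.} For $\tau\ge0$, let $L(\tau)=\sum_jP_{ij}e^{-\tau d_j}$. Let
$\pi_\tau$ be the probability vector proportional to $(P_{ij}d_je^{-\tau d_j})_j$, and let
$\psi(\tau)=\pi_\tau^\top r$. Then $\psi(0)=\bar r$ and $\psi'=-\Cov_{\pi_\tau}(r,d)$. A standard
deviation is at most half the range, so $|\psi'|\le\g\ell/4$. Using
$1/S=\int_0^\infty e^{-\tau S}d\tau$ and integrating by parts,
\[
 \E_i\hat v_i=-\int_0^\infty nL^{n-1}L'\,\psi\,d\tau=\bar r+\int_0^\infty L^n\psi'\,d\tau .
\]
Since $\int_0^\infty L^nd\tau=\E_i[1/S]$ and $D/S=1/(nW_i)$, we obtain
\begin{equation}\label{eq:self}
 |\mu_i|\le\kappa\spn(b)\,\E[1/W_i].
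\end{equation}
This holds for every reward vector, and $W_i$ does not depend on the rewards. For the reward
vector $e_i$, \eqref{eq:xi} gives $\xi_i=1/W_i-1$. So \eqref{eq:self} yields
$\E[1/W_i]-1\le\kappa\E[1/W_i]$, that is, $\E[1/W_i]\le1/(1-\kappa)$. Substituting this in
\eqref{eq:self} proves \eqref{eq:b1}.

\emph{Proof of \eqref{eq:b2}.} Replace $J_1$ by an independent copy $J_1'$, and write $S'$ and
$\hat v_i'$ for the resulting quantities. By Lemma \ref{lem:key} and exchangeability,
\[
 \E_i\xi_i=-\Cov_i(W_i,\xi_i)=\g\Cov_i(f_{J_1},\hat v_i)
 =\g\,\E_i\big[(f_{J_1}-f_{J_1'})_+(\hat v_i-\hat v_i')\big].
\]
Let $\alpha=d_{J_1}/S$ and $\alpha'=d_{J_1'}/S'$. When $f_{J_1}>f_{J_1'}$, one has
$\alpha\le\alpha'$. Let $r_\bullet\in\mathcal I$ be the $d$-weighted average of
$r_{J_2},\dots,r_{J_n}$, or any point of $\mathcal I$ if $n=1$. On that event,
\[
 |\hat v_i-\hat v_i'|=\big|\alpha(r_{J_1}-r_{J_1'})+(\alpha'-\alpha)(r_\bullet-r_{J_1'})\big|
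 \le\alpha'\ell .
\]
Conditionally, $\alpha'$ is independent of $J_1$ and has mean $1/n$. Therefore
$|\E_i\xi_i|\le\g\ell\,p_i^\top f/n$. Since $f_j\le\hat R_{ji}$, \eqref{eq:b2} follows.

\emph{Proof of \eqref{eq:b3}.} Form $f,u,d,r,D,\psi$ from $(P,b)$ instead. Lemma \ref{lem:row}
gives $v_i=\bar r$, $\g R_{ji}=(1-d_j)/D$ and $\g v_j=\bar r+d_j(r_j-\bar r)$. The last summand
has mean zero under $p_i$. Hence
\[
 \mu_i^\circ=-\frac1{nD}\sum_jP_{ij}d_j^2(r_j-\bar r)=\frac{\psi'(0)}{n},
\]
and $|\psi'(0)|\le\g\ell/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
(a) Let $\chi=\|b\|_1\spn(b)/\|b\|_2^2$. The hypothesis gives $\kappa<1$ and
$\chi\kappa/(1-\kappa)<1$. By \eqref{eq:b1} and \eqref{eq:b3}, both $|b^\top\mu|$ and
$|b^\top\mu^\circ|$ are smaller than $\|b\|_2^2$. So both numerators are positive. The
denominators were shown to be positive in the proof of Theorem \ref{thm:main}.

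To bound $\chi$, write $\|b\|_1=x^\top b$ with $x\in\{\pm1\}^N$, and $\spn(b)=w^\top b$ with
$w=e_j-e_k$. The largest eigenvalue of $(xw^\top+wx^\top)/2$ is
$(x^\top w+\|x\|_2\|w\|_2)/2$. Hence $\chi\le1+\sqrt{N/2}$.

(b) By \eqref{eq:b2} and $\hat R|b|\le\frac{b_M}{1-\g}\one$,
\[
 |b^\top\mu|\le\frac{8\kappa p_MNb_M^2}{1-\g}
 =\frac{2\g^2p_Ms^2}{n(1-\g)^2}\|b\|_2^2<\|b\|_2^2 .
\]

(c) Take the star of Section \ref{sec:star} with $m=N-1$ and $b_0=1-a=m\beta/2$. By
\eqref{eq:star},
\[
 \|b\|_2^2+b^\top\mu=b_0^2+m+m\beta(1-b_0)=m\big(1+\beta-m\beta^2/4\big).
\]
The function $\beta^2/(1+\beta)$ is increasing, and $\beta\ge\kappa/(1+\kappa)$. So the
expression is negative if $m\kappa^2>4(1+\kappa)(1+2\kappa)$. This holds because the hypothesis
gives $m\kappa^2\ge(2+3\kappa)^2$. For $\eps^\circ$, use the same calculation with $\kappa$ in
place of $\beta$. Its denominator is positive when $\kappa<1$.

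(d) Take two absorbing states $+$ and $-$, and $m$ pairs $(i,i')$, so that $N=2m+2$. State $i$
moves to $+$ with probability $q$ and otherwise to $i'$. State $i'$ moves to $-$ with
probability $q$ and otherwise to $i$. The noise-free rewards are $b_\pm=\pm h$, $b_i=1$ and
$b_{i'}=-1$. By linearity and symmetry,
\[
 \mu_\pm=0,\qquad \mu_i=-\mu_{i'}=\alpha_n-h\beta_n,
\]
where $\alpha_n$ and $\beta_n$ are determined by the four-state chain on $\{i,i',+,-\}$. Fix
$\g$ and $q$, and let $n\to\infty$. By \eqref{eq:b1}, $\alpha_n=O(1/n)$.

To find $\beta_n$, work on the four-state chain, with rewards $\pm1$ at $\pm$ and $0$ at
$i,i'$. With $Y=\g(\hat P-P)R$, one has $A\hat R=(I-Y)^{-1}=I+Y+Y^2+Y^3A\hat R$. Here $\E Y=0$,
$\E\|Y\|^3=O(n^{-3/2})$, and $A\hat R$ is uniformly bounded. Independence of the rows gives
$\E[Y^2]b=\mu^\circ$. Thus $\beta_n=-\mu_i^\circ+O(n^{-3/2})$. With $w=\g(1-q)$,
\[
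 R_{i'i}=\frac{w}{1-w^2},\qquad R_{+i}=0,\qquad v_{i'}-v_+=-\frac{1+\g}{(1-\g)(1+w)} .
\]
Since $\mu_i^\circ=\frac{\g^2}{n}q(1-q)R_{i'i}(v_{i'}-v_+)$, it follows that
\[
 \beta_n=(2c+o(1))\kappa,\qquad c=\frac{2q(1-q)w(1+\g)}{(1-w^2)(1+w)} .
\]
As $\g\to1$, $c$ tends to $4(1-q)^2/(2-q)^2$, and this tends to $1$ as $q\to0$. Pick
$C'\in(1,C)$, and then pick $q,\g$ with $cC'>1$. Set $m=\lfloor(C'/\kappa)^2\rfloor$ and
$h=m\beta_n/2$. As $n\to\infty$, one has $\kappa(2+\sqrt{N/2})\to C'$, while
\[
 \frac{\|b\|_2^2+b^\top\mu}{2m}=1+\alpha_n-\frac{m\beta_n^2}{4}\to1-(cC')^2<0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}.}

\begin{proof}
(a) Let $W=\det\hat A/\det A$. A determinant is linear in each row, so it commutes with
expectation when the rows are independent. Hence $\E W=1$. By Cramer's rule,
$\hat v_j\det\hat A$ is the determinant of $\hat A$ with column $j$ replaced by $\hat b$. That
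matrix also has independent rows. Hence $\E[W\hat v]=v$, and so $\E[W\xi]=0$.

Let $A^{(k)}$ have the first $k$ rows of $\hat A$ and the remaining rows of $A$. By Lemma
\ref{lem:row},
\[
 \frac{\det A^{(k)}}{\det A^{(k-1)}}=\frac{1-\g\hat p_k^\top f}{1-\g p_k^\top f},
\]
where $f\in[0,1]^N$ is determined by $\hat p_1,\dots,\hat p_{k-1}$. Given these rows, the ratio
has second moment at most $1+\kappa$, by Lemma \ref{lem:var}. Induction on $k$ gives
$\omega:=\E W^2\le(1+\kappa)^N$.

Each coordinate $\zeta$ of $M^{1/2}\xi$ satisfies
$(\E\zeta)^2=\Cov(W,\zeta)^2\le(\omega-1)\Var\zeta$, that is,
$(\E\zeta)^2\le(1-1/\omega)\E\zeta^2$. Summing gives
$\mu^\top M\mu\le(1-1/\omega)\E[\xi^\top M\xi]$. By Cauchy--Schwarz, the arguments of $\Phi$ in
\eqref{eq:exact} satisfy $y^2\le(1-1/\omega)z$. Lemma \ref{lem:scalar}(a) gives
$|2\eps^*-1|\le\sqrt\omega$.

(b) Let $q=(1-\g)/\g<1$. State $N$ is absorbing. Each $i<N$ moves to $i+1$ with probability $q$
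and otherwise stays where it is. Let $x_i=\hat P_{i,i+1}/q$. For the noise-free reward
$(1-\g)e_N$, the Bellman equations give
\[
 \hat v_1=\prod_{i<N}\frac{x_i}{1+x_i},\qquad v_1=2^{-(N-1)} .
\]
Put $\zeta=\hat v_1/v_1-1$ and $\theta=\E[x_1(1-x_1)^2/(1+x_1)^2]$. Since $\E x_1=1$ and
\[
 \frac{4x^2}{(1+x)^2}=x-\frac{x(1-x)^2}{(1+x)^2},
\]
we have $\E(1+\zeta)^2=(1-\theta)^{N-1}$. The variable $x_1$ takes each of the values $0$ and
$1/q>1$ with positive probability. So $0<\theta<1$, and $\zeta$ is not constant. For
$\lambda=(\E\zeta)^2/\E\zeta^2$, it follows that
\[
 0<1-\lambda=\min_a\E(1+a\zeta)^2\le(1-\theta)^{N-1}<1 .
\]
Now take $b=(1-\g)\big(2^{N-1}a\,e_N+(1-a)\one\big)$, for which $v_1=1$ and
$\hat v_1=1+a\zeta$. Choose $M$ with $A^\top MA=e_1e_1^\top+\eta I$. As $\eta\downarrow0$,
\begin{equation}\label{eq:lim}
 \eps^*\to\Phi(a\E\zeta,\ a^2\E\zeta^2).
\end{equation}
Lemma \ref{lem:scalar}(b) gives the lower bound. Finally,
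$0\le\frac14-\frac{x}{(1+x)^2}\le\frac14(1-x)^2$ for $x\ge0$. Therefore
\[
 \theta=\tfrac14\Var x_1+O(n^{-2})=\frac{2\g-1}{4n(1-\g)}+O(n^{-2}).
\]

(c) Add $m$ states to the model in (b), each with reward $0$ and a deterministic transition to
state $1$. Each has value $\g v_1$ and estimate $\g\hat v_1$. As $m\to\infty$, the optimal factor
in the $l_2$ norm tends to the limit in \eqref{eq:lim}. The length of the original chain is
arbitrary, so the claim follows from the bound in (b).
\end{proof}

\appendix
\section{Moment Estimates for the Star}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Write $X=1/W$ and $U=W-1$. Since $\beta=-\Cov(W,X)$, one has $\beta^2\le\kappa\nu$. If $n=1$,
then $W$ takes two values. In that case $X$ is an affine function of $W$, and equality holds.

Note that $W\ge1-\g/2\ge1/2$. Put $\alpha=\g/(nD)$, so that $\alpha(1-2q)=2\kappa$. The second,
third and fourth cumulants of $W$ are
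\[
 \kappa,\qquad \kappa\alpha(1-2q)=2\kappa^2,\qquad
 \kappa\alpha^2\big(1-6q(1-q)\big)\le\kappa\alpha^2(1-2q)^2=4\kappa^3 .
\]
Hence $\E U^3=2\kappa^2$ and $\E U^4\le3\kappa^2+4\kappa^3$.

For $V=1+2\kappa-U$, these moments give $\E V=1+2\kappa$ and
$\E[WV^2]=(1+2\kappa)(1+\kappa)$. By Cauchy--Schwarz, $(\E V)^2\le\E X\,\E[WV^2]$. This is the
bound $\beta\ge\kappa/(1+\kappa)$. It remains to bound $\nu$ in three ways.

First, $2W-1$ is nonnegative with mean $1$, so $(\E[(2W-1)X])^2\le\E[(2W-1)X^2]$. This reads
$(1-\beta)^2\le1-\beta^2-\nu$, or $\nu\le2\beta(1-\beta)$. Thus $\beta<1$ and
$\kappa_*\ge\beta/(2(1-\beta))\ge\kappa/2$.

Second, $X$ takes values in $(0,2]$ and is constant on the event $\hat q=0$. Hence
$\nu\le4\,\mathbb P(\hat q>0)\le4nq\le1/\kappa$. This gives
$\kappa_*\ge\kappa^3/(1+\kappa)^2$.

Third, for $U\ge-1/2$,
\[
 \frac1{(1+U)^2}=1-2U+\frac{3+2U}{(1+U)^2}\,U^2\le1-2U+8U^2 .
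\]
Therefore $\nu\le\E[U^2/(1+U)^2]\le\kappa(1+20\kappa+32\kappa^2)$. Together with
$\beta\ge\kappa/(1+\kappa)$, this gives the last lower bound.
\end{proof}

\end{document}
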